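# Exact Counting and Sampling of Independent Sets on Even-Hole-Free Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the partition function of the hardcore model can be computed exactly, in deterministic polynomial time, on even-hole-free graphs with arbitrary positive rational vertex fugacities. On these graphs one can therefore count the independent sets of each size in polynomial time, and sample exactly from the hardcore distribution in expected polynomial time. Even-hole-free graphs are precisely the graphs in which the symmetric difference of any two independent sets induces a forest. This is the property of chordal graphs behind the rapid mixing result of Bezáková and Sun for chordal graphs with bounded separators. If forests are replaced by graphs of treewidth two, exact counting becomes #P-hard. The best previous bound for counting on even-hole-free graphs was quasi-polynomial. We avoid enumerating the states of a separator by proving that the interaction between the neighborhoods of two nonadjacent vertices has polynomial rank. Partition functions of overlapping subgraphs can then be combined by solving a linear system.

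## 1 Introduction

The hardcore model assigns a fugacity $\lambda_v>0$ to each vertex of a graph, and gives each independent set a probability proportional to the product of its fugacities. Its two basic computational problems are to sample from this distribution and to compute the normalizing constant, called the partition function. Both are hard in general, and much work has gone into finding graph classes on which they are tractable at every fugacity.

A recurring explanation for tractability is that the symmetric difference of two independent sets has a simple shape. For matchings, which are the independent sets of line graphs, it consists of paths and cycles, and Jerrum and Sinclair [18] used this to prove rapid mixing of a Markov chain. Dyer, Greenhill, and Müller [10] extended their argument to graphs in which the symmetric difference has bounded pathwidth. Bordewich and Kang [4] obtained rapid mixing on graphs of bounded treewidth. Bezáková and Sun [3] observed that in a chordal graph the symmetric difference is a forest, and deduced rapid mixing when the minimal separators have bounded size. They also pointed out that chordal graphs admit exact counting and sampling, by the algorithms of Okamoto, Uno, and Uehara [19].

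The forest property holds well beyond chordal graphs. It holds exactly for the *even-hole-free* graphs, those with no induced cycle of even length. Indeed, a shortest cycle in a symmetric difference is induced and even, and every induced even cycle is the symmetric difference of its two color classes. Husić, Thomassé, and Trotignon [17] used this property in a parameterized algorithm. It is natural to ask whether the forest property alone makes the hardcore model exactly solvable.

The algorithms for chordal graphs rely on clique trees, which have no direct analogue here. Sintiari and Trotignon [21] constructed even-hole-free graphs with clique number at most three and unbounded treewidth. Chudnovsky, Gartland, Hajebi, Lokshtanov, and Spirkl proved that even-hole-free graphs of bounded clique number have logarithmic treewidth [6]. They also proved that every $n$-vertex even-hole-free graph has a tree decomposition whose bags have independence number $O(\log^{10}n)$ [7]. By standard dynamic programming, the latter result gives the partition function in quasi-polynomial time. Very recently, Hoang [16] settled a long-standing question by finding a maximum-cardinality independent set in polynomial time. That algorithm deletes vertices while preserving the independence number, so it does not count independent sets.

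We prove that the partition function of an even-hole-free graph with positive rational fugacities can be computed exactly in deterministic polynomial time (Theorem 2). There is no restriction on degrees, cliques, or separators. We also obtain the number of independent sets of each size, and exact samplers that run in expected polynomial time (Theorem 3). In particular, we recover the polynomial-time solvability proved in [16]. The forest condition cannot be relaxed to treewidth two unless $\mathrm{FP}=\#\mathrm P$ (Corollary 1).

The main new ingredient is a rank bound. Let $x$ and $y$ be nonadjacent vertices with no common neighbor. Arrange the weights of the independent sets in a matrix whose rows record the intersection with the neighborhood of $x$, and whose columns record the intersection with the neighborhood of $y$. This matrix can be exponentially large. We show that its rows are spanned by the rows indexed by sets of constant size, and likewise for its columns. A skeleton decomposition of the matrix (see, for example, [12]) then recovers the sum of all entries. It needs only the partition functions of subgraphs in which the neighborhood of $x$ or of $y$ has been deleted, together with a constant number of other neighborhoods.

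The remaining ingredients build on earlier work. We use the dominated balanced separators of [6]. Our analysis in Section 3.1 is related to the strip structures of Chudnovsky and Seymour [8] and to the study of jumps on pyramids in [7]. When pyramids are also excluded, there are only polynomially many minimal separators [9]. The alternative between two anticomplete dominating sets and a small hitting set, used in Lemma 11, appears in work of Hajebi and Spirkl [15] and of Chudnovsky, Codsi, E S, Lokshtanov, and Maier [5]. Keeping subproblems simple by balancing their boundaries goes back to Robertson and Seymour [20].

Our algorithm is not a Markov chain, and we prove no new mixing bounds. The exponent of its running time is a very large absolute constant.

## 2 Preliminaries

Throughout, $G=(V,E)$ is an even-hole-free graph on $n$ vertices, with positive rational fugacities $\lambda_v$ given in binary. We identify a vertex set with the subgraph it induces. We write $S-T$ for set difference, and $S+v$ and $S-v$ for adding and removing a vertex. For $D\subseteq V$, let $\Omega(D)$ be the family of independent subsets of $D$, and let
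$$Z(D):=\sum_{I\in\Omega(D)}\lambda(I),\qquad\text{where }\lambda(I):=\prod_{v\in I}\lambda_v .$$
The *partition function* is $Z(V)$, and the *hardcore distribution* gives $I$ probability $\lambda(I)/Z(V)$. Each $Z(D)$ is a positive rational of polynomial bit length, and it is the product of the values of $Z$ on the components of $D$.

Let $N(S)$ be the set of vertices outside $S$ with a neighbor in $S$, and let $N[S]:=S\cup N(S)$. Two sets *touch* if they intersect or are joined by an edge. Otherwise they are *anticomplete*. They are *complete* to each other if they are disjoint and all edges between them are present. All paths in $G$ are induced, and the length of a path is its number of edges.

**Even-hole-free graphs**

A *hole* is an induced cycle of length at least four. The class of even-hole-free graphs is closed under taking induced subgraphs, and under replacing a vertex by a clique of twins. The first lemma uses only the absence of holes of length four.

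**Lemma 1.**

(i) *The common neighbors of two nonadjacent vertices form a clique.*

(ii) *$G$ has $O(n^2)$ maximal cliques, and they can be listed in polynomial time.*

(iii) *A vertex set with independence number at most $a$ is covered by at most $a^2$ maximal cliques of $G$.*

*Proof.* Part (i) is immediate, and (ii) follows from [11, 22]. Part (iii) is an argument of Wagon [24]. Take a maximum independent subset $I$ of the set. For each $v\in I$, the vertices whose only neighbor in $I$ is $v$ form a clique together with $v$. Every other vertex is a common neighbor of two vertices of $I$. This gives at most $a+\binom a2\le a^2$ cliques. $\square$

We need one deep structural result.

**Theorem 1 ([6]).** *There is an integer $d$ such that for every even-hole-free graph $G$ and every $A\subseteq V(G)$, there is a set $X$ of at most $d$ vertices for which every component of $G-N[X]$ contains at most $|A|/2$ vertices of $A$.*

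(The case $A=V(G)$ implies the general case, by replacing each vertex of $A$ with a clique of $n+1$ twins.)

The next lemma is proved by the duality method of Alon and Kleitman [1].

**Lemma 2.** *There is an integer $q$, depending only on $d$, with the following property. If $\mathcal F$ is a family of pairwise touching nonempty vertex sets of size at most $d$, then some union of at most $q$ maximal cliques meets every member of $\mathcal F$.*

*Proof.* Gyárfás, Hubenko, and Solymosi [14] proved that for each $\beta>0$ there is $\gamma>0$ such that every graph with $s$ vertices, at least $\beta s^2$ edges, and no induced four-cycle has a clique of size at least $\gamma s$. Take $\beta=1/(4d^2)$.

Fix a rational probability distribution on $\mathcal F$. Draw $X$ from it, then draw a uniform vertex of $X$, and let $\rho$ be the law of this vertex. Two independent samples from $\rho$ are equal or adjacent with probability at least $1/d^2$. Replace each vertex $v$ by a clique of $s\rho(v)$ twins, where $s$ is a large common denominator. The resulting graph has at least $(s^2/d^2-s)/2\ge\beta s^2$ edges. Hence some maximal clique $K$ of $G$ satisfies $\mathbb E_X[\,|X\cap K|/|X|\,]=\rho(K)\ge\gamma$.

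By the minimax theorem, there is a random maximal clique $K$ with $\mathbb E_K[\,|X\cap K|/|X|\,]\ge\gamma$ for every $X\in\mathcal F$. Thus every $X$ meets the set $\{v:\Pr[v\in K]\ge\gamma\}$. This set has independence number at most $1/\gamma$, and Lemma 1(iii) finishes the proof. $\square$

**Reductions**

We say that $Z(D)$ *reduces* to a list of sets $D_1,\dots,D_s$ if the list can be produced in polynomial time and $Z(D)$ can be computed in polynomial time from $Z(D_1),\dots,Z(D_s)$. Reductions can be composed a constant number of times.

A *description* is a pair $(X,\mathcal K)$, where $X\subseteq V$ and $\mathcal K$ is a set of maximal cliques of $G$. Its *size* is $|X|+|\mathcal K|$, and it *covers* the set
$$\operatorname{cov}(X,\mathcal K):=N[X]\cup\bigcup\mathcal K .$$
An independent set has at most one vertex in each clique. So, when $|\mathcal K|$ is bounded, we can *branch on $\mathcal K$* using the reduction
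$$Z(D)=\sum_{J\in\Omega(D\cap\bigcup\mathcal K)}\lambda(J)\,Z\big(D-\operatorname{cov}(J,\mathcal K)\big),\tag{1}$$
in which every $J$ has at most $|\mathcal K|$ vertices.

## 3 Exact Counting for Even-Hole-Free Graphs

In Section 3.1 we describe how the neighbors of one vertex can be connected through the rest of the graph. In Section 3.2 we turn this into the rank bound. In Section 3.3 we use the rank bound in a recursion with polynomially many subproblems.

### 3.1 Paths between the neighbors of a vertex

Fix a vertex $x$, an independent set $U\subseteq N(x)$, and a set $C\subseteq V-N[x]$. We call the vertices of $U$ *terminals*. A *tripod at* $f\in C$ consists of three pairwise anticomplete connected subsets of $(C\cup U)-f$, each containing a terminal and a neighbor of $f$.

**Lemma 3.**

(i) *Every path between two terminals with interior in $C$ has odd length. In particular, no vertex of $C$ is adjacent to two terminals.*

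(ii) *If $W,W'\subseteq C$ are connected and anticomplete, then at most one terminal has a neighbor in both.*

(iii) *There is no tripod.*

*Proof.* A path as in (i) forms a hole with $x$. If (ii) failed, then two odd paths, one through $W$ and one through $W'$, would form an even hole. Given a tripod at $f$, take a shortest path from $f$ to $U$ through each of its three sets. Two of these paths have the same parity, and their union contradicts (i). $\square$

Since tripods do not exist, three terminals have to be joined through a triangle. The next lemma restricts the ways of bypassing such a triangle.

**Lemma 4.** *Let $k_1,k_2,k_3\in C$ form a triangle. Let $A_1,A_2,A_3$ be pairwise anticomplete connected sets, disjoint from the triangle, with $u_i\in A_i\subseteq C+u_i$ for terminals $u_i$. Suppose that $k_i$ has a neighbor in $A_j$ if and only if $i=j$. Let $f\in C$ lie outside the triangle and the sets $A_i$, have neighbors in both $A_1$ and $A_2$, and have none in $A_3+k_3$. Then, for some $i\in\{1,2\}$, no path from $f$ to $k_i$ has its interior in $A_i-u_i$.*

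*Proof.* Suppose that both paths exist, with lengths $r_1$ and $r_2$. For $i=1,2$, take a path from $f$ to $u_i$ in $A_i+f$, of length $q_i$. Also take a path from $u_3$ to $k_3$ in $A_3+k_3$, of length $p$. These combine into the induced paths
$$u_1\cdots f\cdots u_2,\qquad u_3\cdots k_3k_1\cdots f\cdots u_2,\qquad u_3\cdots k_3k_2\cdots f\cdots u_1 .$$
Their lengths $q_1+q_2$, $\;p+1+r_1+q_2$, and $p+1+r_2+q_1$ are odd by Lemma 3(i). Adding them shows that $r_1+r_2$ is odd. Then $f\cdots k_1k_2\cdots f$ is an even hole. $\square$

A *spider* is a collection of at least three disjoint paths $R_i$, called *legs*, with the following properties. The leg $R_i$ joins a terminal $u_i$ to a vertex $k_i\in C$, and $R_i-u_i\subseteq C$. The vertices $k_i$ form a clique, and there are no other edges between different legs.

**Lemma 5.** *Let $R_1,R_2,R_3$ be a spider. Let $C'$ be obtained from $C$ by deleting the neighbors of $u_1,u_2,u_3$ that are not on the spider. There are pairwise disjoint sets $A_i,K_i$ for $i=1,2,3$ such that, with $V_i:=A_i\cup K_i$, the following hold.*

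(a) *$A_i$ is connected, $R_i-k_i\subseteq A_i\subseteq C'+u_i$, and $k_i\in K_i\subseteq N(A_i)\cap C'$.*

(b) *For $i\ne j$, $K_i$ is complete to $K_j$, and there are no other edges between $V_i$ and $V_j$.*

(c) *$N(A_i)\cap C'=K_i$. Hence a connected subset of $C'-K_i$ is either contained in $A_i$ or anticomplete to it.*

(d) *Let $u$ be a terminal anticomplete to $V_1\cup R_2$. Let $P\subseteq C'+u$ be a path from $u$ to a vertex $f$, where $f$ is the only vertex of $P$ touching $V_1$. Then $f$ is complete to $K_1$ and anticomplete to $A_1$.*

*Proof.* The sets $A_i=R_i-k_i$ and $K_i=\{k_i\}$ satisfy (a) and (b). Choose sets satisfying (a) and (b) with maximal union. If (c) fails, then by symmetry some $f\in C'-(V_1\cup V_2\cup V_3)$ has a neighbor in $A_1$.

Suppose that $f$ also has a neighbor in $A_2$. Then it has none in $V_3$, since otherwise $A_1,A_2,V_3$ form a tripod at $f$. For $i=1,2$ there is a path from $f$ to $k_i$ with interior in $A_i$. It avoids $u_i$, because $u_i$ has only one neighbor in $C'$. This contradicts Lemma 4. So $f$ is anticomplete to $A_2$, and likewise to $A_3$.

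If $f$ has no neighbor in $K_2\cup K_3$, we can add it to $A_1$. So assume that it is adjacent to some $k\in K_2$, say. If $f$ were nonadjacent to some $k'\in K_3$, then $A_1+f$, $A_2$, and $A_3+k'$ would form a tripod at $k$. Thus $f$ is complete to $K_3$, and by the symmetric argument it is complete to $K_2$. We can then add $f$ to $K_1$. This contradicts maximality and proves (c).

For (d), note that $f\notin V_1$, because its predecessor on $P$ does not touch $V_1$. By (c), $f$ is anticomplete to $A_1$, and so it has a neighbor $k\in K_1$. If $f\in K_2$, we are done. Otherwise $P$ avoids $K_2$. Since $f\notin A_2$ by (b), it follows from (c) that $P$ is anticomplete to $R_2-k_2$.

Now $P$ contains a neighbor of $k_2$, since otherwise $A_1,P,R_2$ form a tripod at $k$. If some $k'\in K_1$ were nonadjacent to $f$, then $R_2-k_2$, $P$, and $A_1+k'$ would form a tripod at $k_2$. $\square$

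Since $u_1$ has only one neighbor in $C'$, the set $V_1-u_1$ is connected, and $A_1-u_1$ is connected or empty.

**Lemma 6.** *Let $R_1,R_2,R_3$ be a spider. Let $W\subseteq C$ be connected, anticomplete to $R_3$, and touching both $R_1-k_1$ and $R_2-k_2$. Then there are a path $J\subseteq W$ and an ordering $(i,j)$ of $\{1,2\}$ such that $J$ contains a neighbor of $u_i$, is anticomplete to $R_i-u_i$, and touches $R_j-u_j$.*

*Proof.* The set $W$ avoids $k_1$ and $k_2$, since they are adjacent to $k_3$. Let $J=f_1\cdots f_s$ be a shortest path in $W$ such that $f_1$ touches $R_1-k_1$ and $f_s$ touches $R_2-k_2$. By minimality, $J$ is disjoint from the spider and $J-f_s$ is anticomplete to $R_2-k_2$.

Let $A_1:=(R_1-k_1)\cup(J-f_s)$. This set has no neighbor of $k_2$, since otherwise $A_1$, $R_2-k_2$, and $R_3$ form a tripod at $k_2$. We may therefore apply Lemma 4 to $A_1$, $R_2-k_2$, $R_3-k_3$, and $f=f_s$. It shows that $J$ does not touch both $R_1-u_1$ and $R_2-u_2$.

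If $J$ is anticomplete to $R_i-u_i$, then it contains a neighbor of $u_i$. This cannot happen for both $i=1$ and $i=2$, by Lemma 3(ii) applied to $J$ and $(R_1-u_1)\cup(R_2-u_2)$. $\square$

### 3.2 Bounding the rank

Keep $x$, $U$, and $C$ as above, and fix a vertex $y\in C$ with no neighbor in $U$. For $S\subseteq U$, define a vector $\varphi_S$, indexed by the independent subsets $Y$ of $C\cap N[y]$, by
$$\varphi_S(Y):=\sum_{\substack{I\in\Omega(C-N(S))\\ I\cap N[y]=Y}}\lambda(I).$$
Call $U$ *redundant* if $\varphi_U$ is a linear combination of the vectors $\varphi_S$ with $S\subsetneq U$. We will show that every sufficiently large $U$ is redundant.

We start with two sufficient conditions, each involving two distinct terminals $u,u'$. Let $C_{uu'}:=C-N(U-\{u,u'\})$. For $S\subseteq\{u,u'\}$, let $\psi_S:=\varphi_{S\cup(U-\{u,u'\})}$. Thus $\psi_S$ is a sum over independent subsets of $C_{uu'}-N(S)$, and $\psi_{\{u,u'\}}=\varphi_U$.

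**Lemma 7.** *Let $O\ni u$ and $O'\ni u'$ be anticomplete subsets of $C_{uu'}\cup\{u,u'\}$, both anticomplete to $y$. If $N(O)\cap C_{uu'}$ is complete to $N(O')\cap C_{uu'}$, then $U$ is redundant.*

*Proof.* For an independent set $I\subseteq C_{uu'}-(O\cup O')$, let
$$a_0(I):=Z(O-u-N(I)),\qquad a_1(I):=\mathbf 1[u\notin N(I)]\;Z(O-N[u]-N(I)).$$
Define $a'_0$ and $a'_1$ in the same way from $O'$ and $u'$. Write $\psi_{st}$ for $\psi_S$, where $s,t\in\{0,1\}$ indicate whether $u$ and $u'$ belong to $S$. Since $O\cup O'$ is disjoint from $N[y]$,
$$\psi_{st}(Y)=\sum_{I:\;I\cap N[y]=Y}\lambda(I)\,a_s(I)\,a'_t(I).$$
Every such $I$ misses $N(O)$ or misses $N(O')$, and therefore
$$\left(\frac{a_1(I)}{a_1(\emptyset)}-\frac{a_0(I)}{a_0(\emptyset)}\right)\left(\frac{a'_1(I)}{a'_1(\emptyset)}-\frac{a'_0(I)}{a'_0(\emptyset)}\right)=0 .$$
Multiplying by $\lambda(I)$ and summing gives $\sum_{s,t}(-1)^{s+t}\,\psi_{st}/\big(a_s(\emptyset)a'_t(\emptyset)\big)=0$. The coefficient of $\psi_{11}=\varphi_U$ is nonzero. $\square$

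**Lemma 8.** *Let $R_1,R_2,R_3$ be a spider, take the sets of Lemma 5, and suppose that $y\in A_1$. Let $u,u'$ be distinct terminals anticomplete to $V_1\cup R_2\cup R_3$, and let $M:=C_{uu'}-V_1$. If some path from $u$ to $k_1$ has its interior in $M$, then $U$ is redundant.*

*Proof.* We have $C_{uu'}\subseteq C'$. By Lemma 5(c), $M$ is anticomplete to $A_1$, and hence disjoint from $N[y]$. Let $\Gamma$ be the set of vertices of $M$ that are complete to $K_1$. Let $O$ be the union of the components of $M-\Gamma$ that contain a neighbor of $u$ or $u'$. By Lemma 5(d), $O$ is anticomplete to $V_1$, so $N(O)\cap C_{uu'}\subseteq\Gamma$.

Split the sum defining $\psi_S$ according to whether the independent set meets $K_1$. If it does not, its part in $M$ can be chosen independently of the rest. If it does, then it avoids $\Gamma$, and its part in $O$ can be chosen independently of the rest. All neighbors of $u$ and $u'$ in $C_{uu'}$ lie in $O\cup\Gamma$. Hence
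$$\psi_S=Z(M-N(S))\,\Phi+Z(O-N(S))\,\Psi$$
for two vectors $\Phi,\Psi$ that do not depend on $S$. It suffices to show that the pairs of coefficients for $S=\emptyset$ and $S=\{u\}$ are linearly independent.

Write $k:=k_1$. Since $k$ is complete to $\Gamma$ and anticomplete to $O$,
$$Z(M-N(k)-N(S))=Z(O-N(S))\;Z(M-N(k)-O).$$
We therefore have to prove that
$$Z(M)\,Z(M-N(u)-N(k))\ \ne\ Z(M-N(u))\,Z(M-N(k)).\tag{2}$$

We use the switching argument behind the Christoffel–Darboux identities for independence polynomials [2]. Consider pairs $(I,F)$ of independent subsets of $M\cup\{u,k\}$ with $u\in I-F$, weighted by $\lambda(I)\lambda(F)$. After multiplication by $\lambda_u\lambda_k$, the left side of (2) is the weight of the pairs with $k\in I-F$, and the right side is the weight of the pairs with $k\in F-I$.

Exchange $I$ and $F$ on the component of the symmetric difference $I\oplus F$ that contains $k$. This is a weight-preserving bijection between those pairs of the two kinds in which $u$ and $k$ lie in different components. In each remaining pair, $u$ and $k$ are joined by a path with interior in $M$. The path is even for a pair of the first kind and odd for a pair of the second kind.

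Every path from $u$ to $k$ with interior in $M$ extends along $R_1$ to an induced path from $u$ to $u_1$. By Lemma 3(i), all these paths have the same parity, so only one kind of pair can remain. At least one such path exists, and its two color classes form a remaining pair of positive weight. This proves (2). $\square$

**Lemma 9.** *There is an absolute constant $r\ge1$ such that $U$ is redundant whenever $|U|>r$.*

*Proof.* Let $B$ be the component of $C-N(U)$ containing $y$. Suppose that for some terminal $u$, no vertex of $N(u)\cap C$ has a neighbor in $B$. Then $B$ is also a component of $C-N(U-u)$. The vectors $\varphi_U$ and $\varphi_{U-u}$ are then positive multiples of the same sum over $\Omega(B)$, and we are done.

So we may choose, for every terminal $u$, a neighbor $t_u\in C$ that has a neighbor in $B$. The set $B\cup U\cup\{t_u:u\in U\}$ is connected, and by Lemma 3(i) the only neighbor of $u$ in it is $t_u$. Let $L$ be a minimal connected subset of it that contains $U$.

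By minimality, every $v\in L-U$ is a cut vertex of $L$, and each component of $L-v$ contains a terminal. There are exactly two such components, since there is no tripod. Moreover, every block of $L$ (maximal 2-connected subgraph or bridge) is a clique. To see this, suppose that a block contains an induced path $abc$. For $v\in\{a,b,c\}$, let $L_v$ be the component of $L-v$ that is disjoint from the block. Then $L_a+a$, $L_b$, and $L_c+c$ form a tripod at $b$.

The blocks thus form a tree in which two blocks are adjacent when they share a vertex. Its leaves are the $|U|$ blocks $\{u,t_u\}$, and every other block has degree equal to its size. Since the neighbors of $t_u$ in $L-u$ form a clique, we also have
$$\text{no path in $L-u$ has $t_u$ in its interior.}\tag{3}$$

Let $\rho$ be the Ramsey number $R(3,15)$. If $r$ is large enough, the tree of blocks has a node of degree at least $2\rho+5$, or a leaf-to-leaf path through at least $25$ nodes of degree at least three.

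*Case 1: some block has at least $2\rho+5$ vertices.* Joining each of its vertices to a terminal on its far side gives a spider $R_1,R_2,\dots$ with at least $2\rho+5$ legs. We will find two terminals to which Lemma 7 applies.

Apply Lemma 5 to $R_1,R_2,R_3$. Since $K_1$ and $K_2$ are disjoint, we may assume by symmetry that $k_l\notin K_1$ for at least $\rho+1$ indices $l>3$. For each of them, $k_l$ is the only vertex of $R_l$ adjacent to $k_2$. So $R_l-u_l$ avoids $K_1$ and is not contained in $A_1$, and by Lemma 5(c) it is anticomplete to $A_1$.

The union of these sets $R_l-u_l$ is connected. By Lemma 3(ii), at most one of the corresponding terminals has a neighbor in $A_1$, and we discard it. If a remaining terminal $u_l$ had a neighbor $k\in K_1$, then $\{u_l\},A_1,R_2$ would form a tripod at $k$. We are left with at least $\rho$ indices $l$ for which $u_l$ is anticomplete to $V_1$. From now on, $i,j,l,l'$ range over these indices.

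Call $i$ and $j$ *linked* if some path from $u_i$ to $u_j$ has its interior in $C_{u_iu_j}-N[V_1]$. For each linked pair, fix one such interior $W_{ij}$. It is anticomplete to $R_1$ and to all terminals other than $u_i,u_j$.

The set $W_{ij}$ touches at most one leg $R_l$ with $l\ne i,j$. Indeed, if it touches $R_l$, then it touches $R_l-k_l$, since otherwise $W_{ij}+u_i$, $R_l-k_l$, and $R_1$ form a tripod at $k_l$. If it touched two such legs $R_l$ and $R_{l'}$, then Lemma 6 for the spider $R_l,R_{l'},R_1$ would give a neighbor of $u_l$ or $u_{l'}$ in $W_{ij}$.

We claim that no $15$ indices are pairwise linked. Suppose otherwise. Since $12\binom{15}{2}<\binom{15}{4}$, there are four of these indices among which no $W_{ij}$ touches a third leg. For each of their six pairs, apply Lemma 6 to $R_i,R_j,R_1$ and $W_{ij}$, which orders the pair. Two of the ordered pairs have the same second entry, say $(i,l)$ and $(j,l)$. Let $J_i$ and $J_j$ be their paths. Then $J_i$ contains a neighbor of $u_i$, touches $R_l-u_l$, and is anticomplete to $R_i-u_i$, $R_j$, and $R_1$. The same holds with $i$ and $j$ exchanged.

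Let $W_i$ and $W_j$ be the components of $J_i\cup J_j\cup(R_l-u_l-k_l)$ containing $J_i$ and $J_j$. Each contains a neighbor of $k_l$. If $W_i=W_j$, then this set and $(R_i-u_i)\cup(R_j-u_j)$ contradict Lemma 3(ii). If $W_i\ne W_j$, then $W_i+u_i$, $W_j+u_j$, and $R_1$ form a tripod at $k_l$. This proves the claim.

By the choice of $\rho$, there are three pairwise unlinked indices. For each of them, let $O_i$ be the component containing $u_i$ of
$$\big(C-N(U-u_i)-N[V_1]\big)+u_i .$$
Take two of these indices $i,j$, and let $H:=C_{u_iu_j}\cup\{u_i,u_j\}$. Since $i$ and $j$ are not linked, $O_i$ and $O_j$ are distinct components of $H-N[V_1]$.

Let $f\in N(O_i)\cap H$ and $f'\in N(O_j)\cap H$. Take paths $P\subseteq O_i+f$ from $u_i$ to $f$ and $P'\subseteq O_j+f'$ from $u_j$ to $f'$. By Lemma 5(d), both $f$ and $f'$ are adjacent to $k_1$ and anticomplete to $R_1-k_1$. So $P\cup R_1$ and $P'\cup R_1$ are paths, and by Lemma 3(i) the lengths of $P$ and $P'$ have the same parity.

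If $f=f'$, then $P\cup P'$ is an even path between terminals, which is impossible. Hence $N[O_i]$ and $N[O_j]$ are disjoint within $H$. If $f$ and $f'$ were nonadjacent, then $P\cup\{k_1\}\cup P'$ would be an even path between terminals. Thus $N(O_i)\cap H$ is complete to $N(O_j)\cap H$.

Finally, $y\in H$ for every choice of $i,j$, so $y$ touches at most one of the three sets $O_i$. Lemma 7 applies to the other two.

*Case 2: a leaf-to-leaf path passes through $25$ blocks of size at least three.* We will find two terminals to which Lemma 8 applies. Keep every third one of these blocks. We obtain, inside $L$:

- a path $P_0$ between two terminals, with edges $a_1b_1,\dots,a_9b_9$ in this order;
- for $\nu=1,\dots,9$, a path $P_\nu$, disjoint from $P_0$, from a terminal $v_\nu$ to a vertex $c_\nu$, such that the only edges between $P_\nu$ and $P_0$ are $c_\nu a_\nu$ and $c_\nu b_\nu$.

The sets $E_\nu:=P_\nu\cup\{a_\nu,b_\nu\}$ are pairwise anticomplete.

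Let $\Lambda:=(P_0\cup\dots\cup P_9)-U$. Let $W$ be a shortest path in $B$ from $y$ to a vertex $f$ touching $\Lambda$. It exists because each $t_u$ has a neighbor in $B$. The vertex $f$ cannot touch all of $E_4,E_5,E_6$, as there is no tripod. So $W$ is anticomplete to $E_\nu$ for some $\nu\in\{4,5,6\}$. The set $\Lambda-E_\nu$ has two components, $\Lambda_1$ on the side of $a_\nu$ and $\Lambda_2$ on the side of $b_\nu$. By symmetry, assume that $f$ touches $\Lambda_1$.

Let $R_1$ and $R_2$ be the two parts of $P_0$ ending at $k_1:=a_\nu$ and $k_2:=b_\nu$, and let $R_3:=P_\nu$. Apply Lemma 5 to this spider. The sets $W\cup\Lambda_1$ and $\Lambda_2$ are connected subsets of $C'$. They are anticomplete to $k_3=c_\nu$, so they avoid $K_1\cup K_2$. By Lemma 5(c), $W\cup\Lambda_1\subseteq A_1$ and $\Lambda_2\subseteq A_2$. In particular, $y\in A_1$.

The terminals $v_7,v_8,v_9$ have neighbors in $\Lambda_2$, which is anticomplete to $V_1$. By Lemma 3(ii), two of them, say $u$ and $u'$, are anticomplete to $V_1$. They are also anticomplete to $R_2\cup R_3$. There is a path from $u$ to $k_1$ with interior in $\Lambda_2+k_2\subseteq V_2$. By (3), this interior lies in $B+t_u\subseteq C_{uu'}$. So Lemma 8 applies. $\square$

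We now drop the fixed choices of $x,y,U,C$ and turn Lemma 9 into a reduction.

**Lemma 10.** *Let $x,y$ be distinct nonadjacent vertices of $G$, and let $D\subseteq V$. Then $Z(D)$ reduces to sets $D-N[X]$, where $X\subseteq D\cup\{x,y\}$, $|X|\le2r+3$, and $X$ contains $x$ or $y$.*

*Proof.* The set $K:=N(x)\cap N(y)$ is a clique, so
$$Z(D)=Z(D-K)+\sum_{v\in D\cap K}\lambda_v\,Z(D-N[v]).$$
Every set on the right is disjoint from $K$. Also, $K\subseteq N[X]$ whenever $X$ contains $x$ or $y$. It therefore suffices to prove the lemma when $D\cap K=\emptyset$, with the bound $2r+2$.

In this case $D\cap N[x]$ and $D\cap N[y]$ are disjoint. Define a matrix $\mathbf M$ with rows indexed by $U\in\Omega(D\cap N[x])$ and columns indexed by $Y\in\Omega(D\cap N[y])$. Its entry $\mathbf M(U,Y)$ is the total weight of the sets $I\in\Omega(D)$ with $I\cap N[x]=U$ and $I\cap N[y]=Y$. Then $Z(D)=\mathbf 1^{\mathsf T}\mathbf M\mathbf 1$, and
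$$\begin{aligned}
\mathbf M(U,Y)&=\mathbf 1[U\cup Y\text{ independent}]\;\lambda(U)\lambda(Y)\,Z\big(D-N[U\cup Y\cup\{x,y\}]\big),\\
(\mathbf M\mathbf 1)(U)&=\lambda(U)\,Z(D-N[U+x]),\\
(\mathbf 1^{\mathsf T}\mathbf M)(Y)&=\lambda(Y)\,Z(D-N[Y+y]).
\end{aligned}\tag{4}$$

Call a row or column *small* if its index has at most $r$ vertices. If a row $U$ is not small, then $U\subseteq N(x)$ and $y$ has no neighbor in $U$. Take $C:=(D-N[x])+y$. For every $S\subseteq U$, row $S$ is the restriction of $\lambda(S)\varphi_S$ to the coordinates $Y\subseteq D$. By Lemma 9 and induction on $|U|$, the small rows span all rows. By symmetry, the small columns span all columns.

Consider the linear system
$$(\mathbf Mz)(U)=(\mathbf M\mathbf 1)(U)\qquad\text{for all small rows }U,$$
where the unknown vector $z$ is supported on the small columns. It has a solution, because the small columns span all columns. Every solution satisfies $\mathbf Mz=\mathbf M\mathbf 1$, because the small rows span all rows. Consequently,
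$$Z(D)=(\mathbf 1^{\mathsf T}\mathbf M)\,z .$$
The system has polynomial size. By (4), its coefficients, its right-hand side, and the required column sums are all given by partition functions of the stated form. Rational linear systems can be solved in polynomial time [13]. $\square$

### 3.3 Bounding the number of subproblems

Lemma 10 deletes the neighborhood of $x$ or of $y$, but does not let us choose which. We arrange that either outcome is useful.

**Lemma 11.** *There is an absolute constant $c$ such that the following holds for all $H\subseteq V$ and $A,D\subseteq H$. The value $Z(D)$ reduces to sets $D-\operatorname{cov}(X,\mathcal K)$, where $(X,\mathcal K)$ has size at most $c$, $X\subseteq H$, and every component of $H-\operatorname{cov}(X,\mathcal K)$ contains at most $|A|/2$ vertices of $A$.*

*Proof.* Take $d$ from Theorem 1 and $q$ from Lemma 2. Call $X\subseteq H$ a *core* if $|X|\le d$ and there is a set $\mathcal K$ of at most $q$ maximal cliques such that every component of $H-\operatorname{cov}(X,\mathcal K)$ contains at most $|A|/2$ vertices of $A$.

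There are two anticomplete cores $X_1,X_2$, possibly both empty. Otherwise all cores are nonempty and pairwise touching, and Lemma 2 gives a set $\mathcal K$ of at most $q$ maximal cliques whose union meets them all. Theorem 1, applied to $H-\bigcup\mathcal K$, then gives a core disjoint from $\bigcup\mathcal K$, a contradiction. We find $X_1,X_2$ and their witnesses $\mathcal K_1,\mathcal K_2$ by exhaustive search.

Apply Lemma 10 successively for all pairs $(x,y)\in X_1\times X_2$. This reduces $Z(D)$ to sets $D-N[X]$, where $X\subseteq H$, $|X|\le d^2(2r+3)$, and $X$ contains a vertex of each pair. The last condition implies that $X_1\subseteq X$ or $X_2\subseteq X$. Branching on $\mathcal K_1\cup\mathcal K_2$ by (1) proves the lemma with $c=d^2(2r+3)+4q$. $\square$

Set
$$h:=(16c)^2,\qquad g:=2(h+1)+c,\qquad m:=8g,\qquad \sigma:=gm^2+2(m^2+1).$$
A description $(X,\mathcal K)$ is *admissible* if its size is at most $\sigma$ and $X$ contains no clique with more than $g$ vertices. A *region* is a component of $G-\operatorname{cov}(X,\mathcal K)$ for an admissible description. By Lemma 1(ii), all regions can be listed in polynomial time, together with their descriptions.

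**Lemma 12.** *For every region $D$, the value $Z(D)$ reduces to regions that are proper subsets of $D$.*

*Proof.* Let $(X,\mathcal K)$ be an admissible description for $D$, and let
$$S:=X\cup\Big(\bigcup\mathcal K-N[X]\Big).$$
All choices below involve a bounded number of vertices and maximal cliques, so they can be made by exhaustive search.

*Case 1: $S$ has no independent set of size $m$.* By Lemma 1(iii), $S$ is covered by at most $m^2$ maximal cliques. In particular, $|X|\le gm^2$. Let $\mathcal K_0$ consist of these cliques and one maximal clique meeting $D$. Then $\operatorname{cov}(X,\mathcal K)\subseteq\operatorname{cov}(X,\mathcal K_0)$.

Branch on $\mathcal K_0$. Every component of a resulting set $D-\operatorname{cov}(J,\mathcal K_0)$ is a proper subset of $D$ and a component of $G-\operatorname{cov}(X\cup J,\mathcal K_0)$. This description has size at most $\sigma$. It is admissible because $J\subseteq D$ is independent and anticomplete to $X$.

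*Case 2: $S$ contains an independent set $A$ of size $m$.* We separate the vertices of $A$ from each other, so that each new subproblem can discard part of the old description.

Call a vertex *heavy* if it has at least $m/(8c)$ neighbors in $A$. Two nonadjacent vertices have at most one common neighbor in $A$. So $16c$ pairwise nonadjacent heavy vertices would have at least $2m-\binom{16c}{2}>m$ neighbors in $A$ in total, which is impossible. By Lemma 1(iii), the heavy vertices are covered by at most $h$ maximal cliques. Let $\mathcal K_0$ consist of these cliques and one maximal clique meeting $D$. Define
$$H_0:=(V-N[X-A])\cup A,\qquad H:=H_0-\bigcup\mathcal K_0 .$$
Note that $D\subseteq H_0$.

Branch on $\mathcal K_0$, and then apply Lemma 11 to $H$, $A\cap H$, and each set $D-\operatorname{cov}(J,\mathcal K_0)$. This reduces $Z(D)$ to the components of sets
$$D-\operatorname{cov}(J\cup X_1,\;\mathcal K_0\cup\mathcal K_1),$$
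where $(X_1,\mathcal K_1)$ is supplied by Lemma 11. The description $(J\cup X_1,\mathcal K_0\cup\mathcal K_1)$ has size at most $g$, and we call its members *new*. Let $F$ be one of these components. It is a proper subset of $D$, and it remains to show that it is a region.

Let $F^*$ be the component of $H-\operatorname{cov}(X_1,\mathcal K_1)$ that contains $F$. Call $z\in A$ *remote* if it lies in another component of this graph. At most $m/2$ vertices of $A$ lie in $F^*$. At most $m/8$ lie in $N[X_1]$, because $X_1\subseteq H$ has no heavy vertex. At most $g$ lie in the cliques of $\mathcal K_0\cup\mathcal K_1$. So at least $3m/8-g\ge g$ vertices are remote.

Modify $(X,\mathcal K)$ as follows. For each remote $z$, remove $z$ from $X$ if $z\in X$, and otherwise remove from $\mathcal K$ one clique containing $z$. Then add all new members. Since $A$ is independent, different remote vertices remove different members. The resulting description $(X',\mathcal K')$ thus has size at most $\sigma$.

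Every vertex of $X'-X$ lies in $H_0-X$. It has no neighbor in $X-A$, by the definition of $H_0$ and because $A-X$ is disjoint from $N[X]$. So a clique in $X'$ is contained either in $X$ or in $A\cup J\cup X_1$. In the latter case it has at most $1+(h+1)+c\le g$ vertices. Hence $(X',\mathcal K')$ is admissible.

The set $F$ is connected and disjoint from $\operatorname{cov}(X',\mathcal K')$. Suppose that some $s\in N(F)$ is not covered by $(X',\mathcal K')$. Then $s\notin D$, since otherwise $s$ would belong to $F$. So $s$ is covered by $(X,\mathcal K)$, necessarily by a removed member. Therefore $s\in N[z]$ for some remote $z$.

On the other hand, $X-A\subseteq X'$ gives $s\in H_0$. As no new member covers $s$, we have $s\in H-\operatorname{cov}(X_1,\mathcal K_1)$, and hence $s\in F^*$. This forces $z\in F^*$, a contradiction. Thus $F$ is a component of $G-\operatorname{cov}(X',\mathcal K')$. $\square$

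Our main results follow.

**Theorem 2.** *There is a deterministic algorithm that, given an even-hole-free graph and positive rational fugacities, computes the partition function of the hardcore model exactly, in time polynomial in the length of the input.*

*Proof.* List all regions, and compute their partition functions in increasing order of size, using Lemma 12 and the values already stored. There are polynomially many regions. Each stored value is the partition function of an induced subgraph, so it has polynomial bit length. The components of $G$ are regions, given by the empty description, and the product of their values is $Z(V)$. $\square$

**Theorem 3.** *Let $G$ be an even-hole-free graph.*

(i) *The number of independent sets of each size, and in particular the number of maximum independent sets, can be computed in deterministic polynomial time.*

(ii) *For positive rational fugacities, one can sample exactly from the hardcore distribution in expected polynomial time.*

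(iii) *One can sample a uniformly random independent set of any given attainable size in expected polynomial time.*

*Proof.* For (i), apply Theorem 2 with all fugacities equal to $\lambda$, for $\lambda=1,\dots,n+1$, and interpolate.

For (ii), start with $D=V$. While $D$ is nonempty, pick $v\in D$. With probability $\lambda_vZ(D-N[v])/Z(D)$, put $v$ in the sample and replace $D$ by $D-N[v]$. Otherwise replace $D$ by $D-v$. Induced subgraphs are even-hole-free, so Theorem 2 computes these rational probabilities. Each can be realized exactly from fair random bits in expected polynomial time.

Part (iii) follows in the same way from the counts in (i). $\square$

**Corollary 1.** *Fix an integer $t\ge0$, and consider the graphs in which the symmetric difference of any two independent sets induces a subgraph of treewidth at most $t$. Counting the independent sets of these graphs is solvable in polynomial time if $t\le1$, and is #P-hard if $t\ge2$.*

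*Proof.* For $t\le1$ the graphs are even-hole-free, and Theorem 2 applies. For $t\ge2$ the class contains all line graphs, where the symmetric difference consists of paths and cycles. Counting their independent sets is the problem of counting matchings, which is #P-hard [23]. $\square$

We have not tried to optimize the exponent, and it would be interesting to find an algorithm with a small one. Another question is whether the rank bound, which we derived from parity, has a counterpart for the larger class of graphs with no induced theta or prism.
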